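# THE LIMITS OF EXTRACTING HIDDEN GENERALIZED NETWORKS FROM LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Row operations can expose generalized network (GN) constraints that do not appear among the $m$ rows of a linear program as written. Any two independent combinations of the rows form a GN. For each fixed $0<\varepsilon<1$, it is shown to be NP-hard to tell whether two is the maximum or at least $m^{1-\varepsilon}$ can be obtained, even for $0,\pm1$ matrices with at most six nonzeros per column.

A dichotomy is then obtained for every class of rational matrices closed under deleting rows and columns and appending multiples of columns. Either the maximum number of hidden rows depends only on $m$, or it is NP-hard to decide whether it exceeds the constant number that is always available. In the second case, if the class has unbounded rank, the gap again reaches $m^{1-\varepsilon}$.

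For GN, generalized upper bounds, and pure networks with column scaling, the best polynomial-time approximation ratio is located to within a logarithmic factor under the Exponential Time Hypothesis: $\varepsilon m$ is attainable for each fixed $\varepsilon>0$, and $o(m/\log m)$ is not.

*"Nature loves to hide."*
Heraclitus

*Key words:* Linear Programming, Generalized Networks, Hidden Structure, Computational Complexity, Approximation Algorithms.

## 1. Introduction

A linear program (LP) can often be solved faster when many of its constraints have a special form. We consider four such forms:

- *Generalized upper bounds* (GUB): no column has more than one nonzero.
- *Generalized networks* (GN): no column has more than two nonzeros.
- *Pure networks* (NET): each column is a multiple of a unit vector or of a difference of two unit vectors.
- *Scaled totally unimodular matrices* (TU): some nonzero scaling of the columns makes the matrix totally unimodular.

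Column scaling is thus permitted throughout. We have $\mathrm{GUB}\subseteq\mathrm{NET}\subseteq\mathrm{GN}\cap\mathrm{TU}$.

Brown, McBride and Wood [5] study the selection of a largest GN subset of the rows. They prove the problem NP-complete, and give heuristics that are nearly optimal on their test problems. They also point to a second source of structure, the linear transformations of Bixby and Cunningham [4], whose polynomial algorithm converts an entire LP to a pure network whenever this is possible. This paper asks how far the two approaches can be combined. If only part of an LP can be converted, how much of that part can be found?

Let the constraints be equations, with slack columns included. Let their coefficient matrix $A$ be a rational $m\times n$ matrix of rank $m$. For a class $Q$ of rational matrices, the hidden row problem is

$M(Q_H)$:
$$
\begin{aligned}
z_Q(A)=\max\quad & s\\
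\text{s.t.}\quad & TA\in Q,\\
& T \text{ is a rational } s\times m \text{ matrix of rank } s,
\end{aligned}
$$

with value 0 if there is no such $T$. Completing $T$ to a nonsingular matrix gives an equivalent LP with $s$ structured rows and $m-s$ side constraints. The problem of [5] results when $Q=\mathrm{GN}$ and the rows of $T$ must be unit vectors. An algorithm has *ratio* $R$ if it always returns at least $z_Q(A)/R$ rows.

For the selection of existing rows and columns, Yannakakis [15] gives a general dichotomy, and Bartholdi [1] treats one-sided selection (see the qualification in [5]). For conversion of a whole LP, Musitelli [14] extends [4] to bidirected networks. Chandru, Coullard and Wagner [6] show that conversion to a GN without unit-weight cycles is NP-hard. Gottlieb and Neylon [9] give hardness results for minimizing the total number of nonzeros by such transformations.

The closest result we know is due to Bernáth and Király [2, Corollary 12]: it is NP-complete to decide whether a linear matroid has two disjoint cuts. In our terms, this separates $z_{\mathrm{GUB}}\ge2$ from $z_{\mathrm{GUB}}=1$. We widen that gap from 2 to $m^{1-\varepsilon}$, and extend it to GN and to a general family of classes.

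The factor $m^{1-\varepsilon}$ by itself might be expected from the hardness of independent set [16]. The main point here is the position of the gap, whose lower end is the least value that an instance can have. Row selection has no such gap unless P = NP, because any fixed number of existing rows can be found by enumeration.

Section 2 proves the dichotomy and sharpens it for the four forms above. The reductions are deterministic and do not use the PCP theorem. Section 3 gives an algorithm showing that the bounds for GN, GUB and NET are nearly best possible.

## 2. Complexity

Call a class $Q$ of rational matrices *admissible* if it is closed under deleting rows, deleting columns, and appending a rational multiple of an existing column. All four classes above are admissible.

A matrix $F$ of full row rank is *convertible* if $GF\in Q$ for some nonsingular rational $G$. Define

- $b$ as the least number of rows of a rational matrix that has full row rank and is not convertible, with $b=\infty$ if there is none;
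- $\rho$ as the supremum of the ranks of members of $Q$, with $\rho=0$ if $Q$ is empty.

Any nonempty set of fewer than $b$ rows of $A$ is convertible. Hence
$$
\min\{m,b-1\}\le z_Q(A)\le\min\{m,\rho\}. \tag{1}
$$
In particular, $\rho\ge b-1$.

**Theorem 1.** *Let $Q$ be admissible. If $b=\infty$ or $\rho=b-1$, then $z_Q(A)=\min\{m,\rho\}$ for every $A$. Otherwise:*

(a) *For every fixed integer $k$ with $b\le k\le\rho$, it is NP-hard to distinguish $z_Q(A)\ge k$ from $z_Q(A)=b-1$.*

(b) *If $\rho=\infty$, then for every fixed $0<\varepsilon<1$ it is NP-hard to distinguish $z_Q(A)\ge m^{1-\varepsilon}$ from $z_Q(A)=b-1$.*

*Both statements remain true when the large value is also promised for $z_{\mathrm{GUB}}(A)$.*

We first apply the theorem to the four forms. For GN, GUB and NET, membership is tested one column at a time. The permitted columns of length $s$ form the union of a family $\mathcal S_s$ of at most $s^2$ rational subspaces. Writing $e_p$ for a unit vector, these subspaces are

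- $\operatorname{span}(e_p,e_q)$ for GN;
- $\operatorname{span}(e_p)$ for GUB;
- $\operatorname{span}(e_p)$ and $\operatorname{span}(e_p-e_q)$ for NET.

We will also use the following *rank test*. If the span of the $s\times m$ matrices $T_1,\dots,T_d$ contains a matrix of rank $s$, then $\sum_l\lambda_lT_l$ has rank $s$ for some $\lambda\in\{0,\dots,s\}^d$. Indeed, some $s\times s$ minor is a nonzero polynomial in $\lambda$ of degree at most $s$, and such a polynomial cannot vanish on this grid.

**Corollary 1.** *It is NP-complete to decide whether $z_{\mathrm{GN}}(A)\ge3$. For fixed $0<\varepsilon<1$, it is NP-hard to distinguish $z_{\mathrm{GUB}}(A)\ge m^{1-\varepsilon}$ from $z_{\mathrm{GN}}(A)=2$. It is also NP-hard to distinguish $z_{\mathrm{GUB}}(A)\ge m^{1-\varepsilon}$ from $z_{\mathrm{TU}}(A)=1$.*

**Proof.** All four classes have $\rho=\infty$, so the hardness statements follow once $b$ is determined. Let
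$$
F_2=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix}.
$$
For nonsingular $G$, the matrix $GF_2$ has four pairwise nonparallel columns. A totally unimodular matrix with two rows has at most three. Every single row is GUB, so $b=2$ for GUB, NET and TU.

Let $F_3$ have as columns the thirteen nonzero vectors in $\{0,\pm1\}^3$ whose first nonzero entry is 1. Modulo 3, these are the thirteen points of the projective plane of order 3. Columns spanning a real space of dimension at most two have rank at most two modulo 3. They therefore lie on one line of that plane, and there are at most four of them.

For nonsingular $G$, each row of $GF_3$ thus has at most four zeros. Since $3\cdot4<13$, some column has no zero, and $GF_3$ is not GN. Every matrix with at most two rows is GN, so $b=3$ for GN.

It remains to show membership in NP. Given a feasible $T$ with three rows, choose for each column $a_j$ of $A$ a subspace $S_j\in\mathcal S_3$ containing $Ta_j$. The space $\{T':T'a_j\in S_j\text{ for all }j\}$ has a rational basis of polynomial encoding length. The rank test then gives a feasible matrix of polynomial encoding length. □

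The proof of Theorem 1 starts from 3-SAT. Let $\varphi$ have $v$ variables and $\ell$ clauses, each on three distinct variables. We first restate its satisfiability as a question about signs:

$D(\mathrm{SIGN})$: Is there an $x\in\{-1,1\}^r$ with $Bx=0$?

Introduce a sign for each variable of $\varphi$, and a reference sign $x_0$. Each literal is represented by the sign of its variable or by the negative of that sign. For a clause with literals $l_1,l_2,l_3$, introduce three new signs $\sigma,\tau,\tau'$ and the equations
$$
l_1+l_2+\sigma+\tau=0,\qquad -\sigma+l_3+x_0+\tau'=0.
$$

Solutions can be negated, so assume that $x_0=-1$, and read $+1$ as true. There are three cases.

- If all three literals are false, the first equation forces $\sigma=1$, and the second cannot hold.
- If $l_3=1$, solve the first equation and put $\tau'=\sigma$.
- If $l_3=-1$ and $l_1+l_2\ge0$, put $\sigma=-1$, $\tau=1-l_1-l_2$ and $\tau'=1$.

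Thus $D(\mathrm{SIGN})$ has a solution exactly when $\varphi$ is satisfiable. Here $r=v+3\ell+1$, and each row of $B$ has four nonzeros, all $\pm1$.

Define the *test pairs* to be the following ordered pairs of vectors in $\mathbb R^r$:
$$
\begin{aligned}
&(e_a-e_c,\ e_a+e_c)\ \text{ and }\ (e_a+e_c,\ e_a-e_c) &&\text{for } a<c,\\
&(\beta,\ e_a) &&\text{for each row }\beta\text{ of }B\text{ and each }a.
\end{aligned}
$$
There are at most $2r^2$ of them. The next lemma combines two known devices: forcing signs by equating squares, as in [10], and forcing proportionality by bilinear equations, as in [12].

**Lemma 1.** (a) *If $x$ solves $D(\mathrm{SIGN})$, then $(x\cdot g)(x\cdot h)=0$ for every test pair $(g,h)$.*

(b) *If $\varphi$ is unsatisfiable, then for any nonzero $y,y'\in\mathbb R^r$ some test pair has $y\cdot g\ne0$ and $y'\cdot h\ne0$.*

**Proof.** Part (a) follows from $x_a^2=x_c^2$ and $Bx=0$.

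For (b), suppose that $(y\cdot g)(y'\cdot h)=0$ for every test pair. Adding and subtracting the two equations for $a<c$ gives
$$
y_ay'_a=y_cy'_c,\qquad y_ay'_c=y_cy'_a.
$$
The second family shows that $y'$ is a nonzero multiple of $y$. The first then shows that all coordinates of $y$ have the same absolute value. Since $y'\ne0$, the pairs $(\beta,e_a)$ give $By=0$. A multiple of $y$ therefore solves $D(\mathrm{SIGN})$, a contradiction. □

Lemma 1 concerns two vectors, whereas we need to control an arbitrary subspace of dimension $b$. We do this with a tensor product that has a separate factor for each pair of the $b$ vectors. Tensor products are familiar from hardness proofs for minimum distance [3, 7]. Their purpose here is to let the pairs be treated one at a time.

Fix $b\ge2$, let $N=\binom b2$, and let $k\ge b$. Put $m=kr^N$ and identify
$$
\mathbb R^m=\mathbb R^k\otimes\bigotimes_\pi\mathbb R^r,
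$$
where $\pi$ ranges over the two-element subsets of $\{1,\dots,b\}$. The coordinates with first index $i$ form *block $i$*, and coordinates are ordered block by block.

A *probe* is an $m\times b$ matrix $U$ of rank $b$ with columns
$$
u_p=e_{i_p}\otimes\bigotimes_\pi v_{p\pi},\qquad p=1,\dots,b, \tag{2}
$$
that satisfy two conditions:

(i) If $\pi=\{p,q\}$, $p<q$ and $i_p\ne i_q$, then $(v_{p\pi},v_{q\pi})$ is a test pair.

(ii) Every factor $v_{p\pi}$ not covered by (i) is a unit vector.

For fixed $b$, all probes can be listed in time polynomial in $k$ and $r$.

**Lemma 2.** (a) *If $\varphi$ is satisfiable, there is an integer $k\times m$ GUB matrix $T$ of rank $k$ such that $TU$ has at most one nonzero row for every probe $U$.*

(b) *If $\varphi$ is unsatisfiable, then for every real $b\times m$ matrix $T$ of rank $b$ there is a probe $U$ with $TU$ nonsingular.*

**Proof.** (a) Let $x$ solve $D(\mathrm{SIGN})$, and let row $i$ of $T$ be $e_i\otimes\bigotimes_\pi x$. These rows are nonzero and have disjoint supports. Moreover,
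$$
Tu_p=\Big(\prod_\pi x\cdot v_{p\pi}\Big)e_{i_p}.
$$
If $i_p\ne i_q$, apply Lemma 1(a) to the factor $\pi=\{p,q\}$. It shows that $Tu_p=0$ or $Tu_q=0$. Hence all nonzero entries of $TU$ lie in one row.

(b) Row operations on $T$ do not affect the claim, so assume that $T$ is in reduced row echelon form. Let $i_p$ be the block containing the pivot of row $p$. Then $i_1\le\dots\le i_b$, and row $p$ vanishes on all blocks before $i_p$.

Keep these indices fixed, and consider any matrix $U$ with columns of the form (2). Entry $(p,q)$ of $TU$ is zero when $i_q<i_p$. Thus $TU$ is block triangular, and
$$
\det(TU)=\prod_i\Delta_i,
$$
where $\Delta_i$ is the principal minor on $\{p:i_p=i\}$, and an empty minor is 1. The minor $\Delta_i$ depends only on the factors $v_{p\pi}$ with $i_p=i$. It is linear in each of them separately.

Start with $u_p$ equal to the unit vector at the pivot of row $p$. All factors are then unit vectors and $TU=I$, so every $\Delta_i$ is nonzero.

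Now take in turn each $\pi=\{p,q\}$ with $p<q$ and $i_p\ne i_q$. Hold all factors except $v_{p\pi}$ and $v_{q\pi}$ at their current values. Since these two factors belong to different minors,
$$
\Delta_{i_p}=y\cdot v_{p\pi},\qquad \Delta_{i_q}=y'\cdot v_{q\pi}
$$
for fixed vectors $y,y'$. Both vectors are nonzero because the current minors are nonzero. By Lemma 1(b), we can replace $(v_{p\pi},v_{q\pi})$ by a test pair that keeps both minors nonzero. No other minor changes.

No factor is replaced twice. At the end, (i) and (ii) hold and $TU$ is nonsingular. In particular, $U$ has rank $b$ and is a probe. □

**Proof of Theorem 1.** The first assertion follows from (1). Assume now that $b$ is finite and $\rho\ge b$.

We first note that every GUB matrix $E$ with $k$ rows and rank $k\le\rho$ is convertible. Indeed, closure under deletion gives a nonsingular $k\times k$ matrix $G\in Q$. Each column of $GE$ is a multiple of a column of $G$. Appending these columns and deleting the original ones shows that $GE\in Q$. Taking $k=1$ also shows that $b\ge2$.

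Fix a nonconvertible matrix $F$ with $b$ rows and rank $b$. Given $\varphi$ and an integer $k$ with $b\le k\le\rho$, form
$$
A=[\,I\mid U_1F\mid U_2F\mid\cdots\,], \tag{3}
$$
where $U_1,U_2,\dots$ are all the probes. This matrix has rank $m$, and is constructed in time polynomial in $k$ and $r$.

Suppose that $\varphi$ is satisfiable, and take $T$ from Lemma 2(a). The matrix $TI$ is GUB, and each $TU_jF$ has at most one nonzero row. Thus $TA$ is a GUB matrix of rank $k$, and it is convertible by the observation above. Both $z_{\mathrm{GUB}}(A)$ and $z_Q(A)$ are at least $k$.

Suppose that $\varphi$ is unsatisfiable and $z_Q(A)\ge b$. Deleting rows gives a $b\times m$ matrix $T$ of rank $b$ with $TA\in Q$. By Lemma 2(b), some $TU_j$ is nonsingular. Deleting columns gives $(TU_j)F\in Q$, contrary to the choice of $F$. Hence $z_Q(A)=b-1$, by (1).

Fixed $k$ gives (a). For (b), choose $k=r^{N\lceil1/\varepsilon\rceil}$, so that $k\ge m^{1-\varepsilon}$. □

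Sharper bounds require fewer rows in each block. When $b=2$, a block has only $r$ rows, but for GN the construction above uses $r^3$. A separate argument removes this loss by using the second nonzero permitted in a GN column.

**Lemma 3.** *Let $Q$ be GN, GUB, NET or TU. Given $\varphi$ and $k\ge3$, one can construct in time polynomial in $k$ and $r$ a $0,\pm1$ matrix $A$ of full row rank, with $m=kr$ rows, $O(m^3)$ columns and at most six nonzeros per column, such that*

(a) *$z_Q(A)\ge k$ if $\varphi$ is satisfiable;*

(b) *$z_Q(A)=b-1\le2$ otherwise.*

**Proof.** Use probes with two columns. Such a probe $[u_1,u_2]$ consists either of two distinct unit vectors in one block, or of a test pair placed in two different blocks. There are at most $3m^2$ probes. In each, the two columns have entries $0,\pm1$, disjoint supports, and at most five nonzeros in total.

For GUB, NET and TU, construction (3) with $F=F_2$ has all the stated properties.

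For GN, begin with $I$. For each probe $[u_1,u_2]$ and each unit vector $e\in\mathbb R^m$, let $u_1^\circ,u_2^\circ$ be obtained from $u_1,u_2$ by setting the coordinate selected by $e$ to zero. Append the columns of
$$
[u_1^\circ,u_2^\circ,e]\,F_3.
$$
The three vectors have disjoint supports. The new columns therefore have entries $0,\pm1$ and at most six nonzeros.

Suppose that $\varphi$ is satisfiable, and take $T$ from Lemma 2(a). Each appended column is a combination of $u_1$, $u_2$ and $e$. The matrix $T[u_1,u_2]$ has at most one nonzero row, and $Te$ has at most one nonzero entry. Thus $TA$ is GN.

Suppose that $\varphi$ is unsatisfiable, and let $T$ be any $3\times m$ matrix of rank 3. Choose a unit vector $e$ with $Te\ne0$, and a nonsingular $G$ with $GTe=(0,0,1)^{\mathsf T}$. Let $T'$ consist of the first two rows of $GT$. By Lemma 2(b), $T'[u_1,u_2]$ is nonsingular for some probe.

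Since $T'e=0$, we have $T'u_p^\circ=T'u_p$ for $p=1,2$. Hence $GT[u_1^\circ,u_2^\circ,e]$ is block triangular and nonsingular. It follows that $TA$ contains the submatrix $G'F_3$, where $G'=T[u_1^\circ,u_2^\circ,e]$ is nonsingular. This submatrix is not GN, by the proof of Corollary 1. □

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, no deterministic algorithm solves 3-SAT in time $O(2^{\delta v})$. Impagliazzo, Paturi and Zane [13] show that it implies the same statement with $v+\ell$ in place of $v$. Requiring three distinct variables in each clause changes the size by only a constant factor. Under ETH, therefore, there is a $\delta>0$ such that our instances of $D(\mathrm{SIGN})$ cannot be decided in time $O(2^{\delta r})$.

**Theorem 2.** *Let $Q$ be GN, GUB, NET or TU. The following hold even for $0,\pm1$ matrices with at most six nonzeros per column.*

(a) *For fixed $0<\varepsilon<1$, it is NP-hard to distinguish $z_Q(A)\ge m^{1-\varepsilon}$ from $z_Q(A)=b-1$.*

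(b) *Under ETH, no polynomial algorithm for $M(Q_H)$ has ratio $o(m/\log m)$.*

(c) *Under ETH, for fixed $0<\alpha<1$, no algorithm attains ratio $m^{1-\alpha}$ in time $2^{o(m^\alpha)}$ times a polynomial in the input length.*

**Proof.** We apply Lemma 3 with three choices of $k$. For (a), take $k=r^{\lceil1/\varepsilon\rceil}$.

For (b), suppose that such an algorithm exists. Choose $C$ so that constructing $A$ and running the algorithm take time $O(m^C)$. Put $k=\lceil2^{\delta r/(2C)}\rceil$. Then $\log m=\Theta(r)$, so the ratio is $o(m/r)=o(k)$. For large $r$, the algorithm returns at least three rows exactly when $\varphi$ is satisfiable. Its running time is $O(r^C2^{\delta r/2})$, contradicting ETH.

For (c), put $k=\lceil(3r)^{1/\alpha}/r\rceil$. Then $3r\le m^\alpha=O(r)$, and
$$
k/m^{1-\alpha}=m^\alpha/r\ge3.
$$
The algorithm would decide satisfiability in time $2^{o(r)}$. □

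For comparison, existing GN rows can be selected with ratio $O(m/\log m)$ by searching groups of $\log m$ rows exhaustively [11]. Selecting existing GUB rows is an independent set problem, for which Feige [8] obtains ratio $O(m(\log\log m)^2/\log^3m)$. Under ETH, Theorem 2(b) therefore makes hidden GUB rows strictly harder to approximate than existing ones.

## 3. Algorithms

We now show that little room remains for stronger lower bounds. In this section $Q$ is GN, GUB or NET, and $m\ge2$.

Once $A$ contains an identity matrix, $T$ is a submatrix of $TA$, up to the order of its columns. A feasible $T$ then has at most $2m$ nonzeros. If it has many rows, some of them must be sparse. The algorithm enumerates the positions of their nonzeros and determines the values by branching.

**Algorithm HID**

Input: The matrix $A$ and an integer $w$ with $1\le w\le2m$.

Output: A feasible solution of $M(Q_H)$.

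*Step 0. 'Standard Form'*

Find a nonsingular $G$ such that $A'=GA$ contains all $m$ unit columns. Take a single unit row as the incumbent $T^*$.

*Step 1. 'Supports'*

For each $s\le m$ and each set of at most $w$ positions in an $s\times m$ array, place on a stack the space of matrices that vanish outside those positions.

*Step 2. 'Branching'*

If the stack is empty, output $T^*G$ and stop. Otherwise remove a space $L$, whose matrices have, say, $s$ rows.

(a) Look for a column $a$ of $A'$ such that $\{Ta:T\in L\}$ is contained in no member of $\mathcal S_s$. If there is none, go to Step 3.

(b) For each $S\in\mathcal S_s$, place $\{T\in L:Ta\in S\}$ on the stack. Repeat Step 2.

*Step 3. 'Rank Test'*

Comment: Every rational $T\in L$ now satisfies $TA'\in Q$.

Apply the rank test to a rational basis of $L$. If it yields a matrix of rank $s$ with more rows than $T^*$, make that matrix the incumbent. Go to Step 2.

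**End of Algorithm HID**

**Theorem 3.** *For GN, GUB and NET, Algorithm HID has ratio at most $4m/w$, and is exact when $w=2m$. Its running time is $m^{O(w)}$ times a polynomial in the input length.*

**Proof.** Step 1 creates at most $m(m^2+1)^w$ spaces, each of dimension at most $w$. A branching replaces a space by at most $m^2$ proper subspaces, so the search has depth at most $w$. Each rank test examines at most $(m+1)^w$ matrices. Every space is defined by its support and at most $w$ column conditions, and hence has a basis of polynomial encoding length. This proves the time bound.

Let $z=z_Q(A)=z_Q(A')$, let $\xi=wz/(2m)$, and let $s=\lfloor\xi\rfloor\le z$. An optimal matrix for $A'$ has at most $2m$ nonzeros. If $s\ge1$, its $s$ sparsest rows form a feasible matrix $T$ with at most $2ms/z\le w$ nonzeros.

This $T$ belongs to a space created in Step 1. Since it is feasible, it remains in at least one subspace at every branching. A space containing $T$ therefore reaches Step 3, where a matrix of rank $s$ is found.

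The output thus has at least
$$
\max\{1,\lfloor\xi\rfloor\}\ge\frac{\xi}{2}=\frac{wz}{4m}
$$
rows. When $w=2m$, we have $s=z$. □

Taking $w=\min\{2m,\lceil4/\varepsilon\rceil\}$ gives ratio $\max\{1,\varepsilon m\}$ in polynomial time for every fixed $\varepsilon>0$. For these three classes, the value $m^{1-\varepsilon}$ in Theorem 2(a) therefore cannot be replaced by any fixed fraction of $m$, unless P = NP.

Taking $w=\min\{2m,\lceil4m^\alpha\rceil\}$ gives ratio $m^{1-\alpha}$ in time $2^{O(m^\alpha\log m)}$ times a polynomial. This matches Theorem 2(c) up to the logarithm in the exponent.

## 4. Conclusion

The extraction of embedded GN rows cannot be extended to general row operations with a useful worst-case ratio, unless P = NP. Two hidden GN rows are available whenever $m\ge2$, and finding a third is NP-hard even when $m^{1-\varepsilon}$ exist. The same behavior occurs in every admissible class of unbounded rank that has a nonconvertible matrix. This includes pure networks, for which conversion of the entire LP is polynomial.

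Two questions are not settled here. The first is the logarithmic gap between Theorems 2 and 3. The second is how well the hidden rows can be approximated when they make up most of the LP, as the existing GN rows do in many test problems of [5]. Theorem 3 finds any fixed number of rows in that case, but it does not find a fixed fraction of them in polynomial time.
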